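# Asymptotic behavior of the loss probability for a GI/G/c/N queue with heavy-tailed services or vacations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a queue with renewal input, capacity $N$ and $c$ servers that take independent multiple vacations, at a load $\rho<c$. One of the service and vacation tails is regularly varying with index below $-1$, and the other is of the same kind or lighter than every power. The interarrival time has a moment of order greater than one. We obtain the exact asymptotics of the loss probability as $N\to\infty$, with explicit constants. At a non-integer load the answer is a product of Erlang type. At an integer load, under a normal or stable domain of attraction condition, it is a sum of up to three terms. Two of them are produced by the fluctuations of a critically loaded subsystem and have new exponents. As a consequence, raising the load to an integer can lower the loss probability by a power of $N$, and the loss probability need not have the order of the infinite-buffer tail. Zero vacations give the corresponding results for the standard GI/G/c/N queue.

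## 1 Introduction

A queue with room for $N$ customers turns away a fraction $P_{\rm loss}(N)$ of its arrivals. The decay of this fraction in $N$ measures what is gained by enlarging the buffer. Liu and Zhao [14] found the decay rate for one server with Poisson input and vacations, by expressing the loss probability through the invariant measure of the infinite-buffer queue. This paper treats several servers and general distributions, for which that reduction is not available.

The model, called the GI/G/c/N-(V,E)-queue, has $c$ identical servers and one first-come-first-served line. An arrival that finds $N$ customers in the system is lost. A server that ends a service or a vacation takes a waiting customer if there is one, and otherwise starts a vacation. Interarrival, service and vacation times form three independent i.i.d. sequences of positive variables, with generic terms $A,S,V$. We also allow $V=0$, meaning that a free server simply waits; all terms involving $V$ are then omitted. Put
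$$\lambda=1/E[A],\qquad \mu=1/E[S],\qquad \rho=\lambda/\mu<c .$$
We write $\overline S(x)=P(S>x)$ and $\overline S_e(x)=\int_x^\infty \overline S(u)\,du/E[S]$, and likewise for the other variables.

The system starts empty, and $\Lambda(t)$ is the number of customers lost by time $t$. By $P_{\rm loss}(N)$ we mean any limit point of $E[\Lambda(t)]/(\lambda t)$ as $t\to\infty$. The results hold for every choice of limit points, so no ergodicity condition is needed. The following is assumed throughout.

**(H1)** $E[A^p]<\infty$ for some $p>1$. The tails $\overline S$ and $\overline V$ are regularly varying with indices $-\alpha$ and $-\beta$, where $\alpha,\beta\in(1,\infty]$ and $h:=\min(\alpha,\beta)-1<\infty$. An infinite index means that the tail is $o(x^{-p})$ for every $p$.

When $\rho$ is an integer, and only then, we also assume:

**(H2)** $\rho A-S$ is nondegenerate and belongs to the domain of attraction of a stable law of index $\kappa\in(1,2]$.

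If $\rho A-S$ has a finite positive variance, (H2) holds with $\kappa=2$.

Loss asymptotics are known for M/G/1/N and GI/M/1/N queues [3, 14], for the MAP/G/1/N queue [16], and for several exponential servers [1]. Work on several servers with heavy tails has concentrated on the waiting time in the infinite-buffer queue without vacations. Whitt [17] conjectured how its tail depends on the integer part of $\rho$. Foss and Korshunov obtained exact asymptotics for two servers with $\rho\ne1$ [7], and bounds for any number of servers [8]. For two servers and $\rho=1$, Blanchet and Murthy [5] found the order of the tail and identified a competition between two long services and one extremely long service. The closest finite-buffer result is due to Jelenković and Momčilović [11]. They found the loss rate of a fluid queue fed by independent heavy-tailed on–off sources, excluding the case that corresponds to an integer load. Our vacation mechanism is that of Levy and Yechiali [12], who treated exponential variables. We know of no published loss asymptotics for the heavy-tailed multi-server model.

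The idea that overflow is caused by a minimal number of simultaneous long periods comes from these papers and from [13, 19]. Here such periods are not independent, because the absence of one server changes how often the others leave. The effect is strongest at an integer load, where $c-\rho$ absences leave the remaining servers exactly critical. Our results are as follows.

1. For non-integer $\rho$, Theorem 3.1 gives the loss asymptotics as an explicit product.
2. For integer $\rho$, Theorem 3.2 gives them as an explicit sum. The heavy-tailed and critical regimes, which are separate cases in [14], now act together in one stable queue.
3. Example 3.1 is a two-server queue whose loss probability has order $N^{-2}$ for $\rho<1$, order $N^{-5/2}$ for $\rho=1$, and order $N^{-1}$ for $1<\rho<2$. At $\rho=1$ it is of smaller order than the infinite-buffer tail, so the proportionality in Lemma 2.1 of [14] has no general multi-server version.
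4. Theorem 4.1 specializes the results to queues without vacations. In particular, one formula covers the M/G/c/N queue with regularly varying service times at every load $\rho<c$.

Section 2 relates the losses to queues with fewer servers. Section 3 proves the main theorems, Section 4 treats the standard queue, and Section 5 concludes. The Appendix states the limit theorems that we quote.

## 2 Connection with queues having fewer servers

Put
$$d=\lceil c-\rho\rceil,\qquad m=\lfloor c-\rho\rfloor+1,\qquad \delta=\lambda-(c-m)\mu>0 .$$
It takes $d$ absent servers to remove the negative drift of the queue, and $m$ to make the drift positive. If $\rho$ is not an integer, then $m=d$. Otherwise $m=d+1$ and $\delta=\mu$. Define
$$w_i(y)=\rho\overline S_e(y)+(c-i-\rho)\overline V_e(y),\qquad \Pi_j(y)=\frac1{j!}\prod_{i=0}^{j-1}w_i(y),\quad 1\le j\le d .$$
Let $\overline F=\overline S+\overline V$ and $H(y)=y\overline F(y)$. Then $\Pi_j\asymp H^j$, and $\Pi_j$ is regularly varying with index $-jh$. Karamata's theorem and Potter's bounds [4] are used freely.

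The letter $C$ denotes constants that do not depend on $N$, nor on the cutoff $K$ unless written $C_K$. A term is $o_K(f(N))$ if its ratio to $f(N)$ tends to zero in absolute value under $\lim_{K\to\infty}\limsup_{N\to\infty}$.

A *period* is a service or a vacation, viewed as a half-open time interval. The length of each period and of each interarrival time is drawn when it starts. At simultaneous events the arrival is handled first, and then the servers in a fixed order. After a stopping epoch of this procedure, the unused terms of the three sequences are again independent i.i.d. sequences. For services and vacations this remains true if we also condition on the whole arrival process. A *window* is a time interval that is deterministic, or known at the stopping epoch under consideration.

Let $\mathcal A(t)$ and $\mathcal D(t)$ count arrivals and service starts, and let $Q(t)$ be the number waiting. All three are right-continuous, and we write $\mathcal A(s,t]=\mathcal A(t)-\mathcal A(s)$, and so on. A *busy period* is a maximal interval on which $Q>0$. A vacation starts at $t$ only if $Q(t)=0$. A customer lost at $t$ finds at least $N-c$ others waiting, so that $Q(t)\ge N-2c$.

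**Lemma 2.1.** *Condition on the past at a stopping epoch and on the whole arrival process, and count only periods drawn later. Let $I$ be a window of length $T$.*

*(i) The number of periods starting in $I$ has $L^2$ norm at most $C(1+T)$.*

*(ii) For $z_1,\dots,z_j\ge1$, the mean number of $j$-tuples of distinct periods that meet $I$ and have lengths exceeding $z_1,\dots,z_j$ is at most $C\prod_i(T+z_i)\overline F(z_i)$.*

*Proof.* Let $(Y_i)$ be the unused service times or the unused vacation times. For large $C$, the walk $n-C\sum_{i\le n}\min(Y_i,1)$ has bounded steps and negative drift. Its supremum $\Xi$ therefore has all moments, and
$$n\le C\sum_{i\le n}\min(Y_i,1)+\Xi\qquad\text{for all }n. \tag{2.1}$$
The lengths of the periods starting in $I$, each truncated at 1, sum to at most $c(T+1)$. This gives (i).

By (i), the periods starting in $I$ include on average at most $C(1+T)\overline F(z)$ that are longer than $z$. Those starting between $k$ and $k+1$ time units before $I$ include on average at most $C\overline F(\max(z,k))$ that are longer than $z$ and meet $I$. Summation gives (ii) for $j=1$. For general $j$, fix the order in which the periods are drawn and apply this bound at each successive draw. □

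Similarly, the renewal function has increments at most $C(1+u)$ over intervals of length $u$. Hence, for $f\ge0$, the interarrival times $A_i$ that meet a given unit interval satisfy
$$E\sum f(A_i)\le C\,E[(1+A)f(A)]. \tag{2.2}$$

We next introduce the time $\tau(x)$ needed for a fluctuation of size $x$. At an integer load, let $b$ be the norming function of $\rho A-S$ in Theorem A.1, and let $\tau$ be a constant multiple of an asymptotic inverse of $b$. At a non-integer load, choose $\kappa\in(1,2]$ with $E[A^\kappa+S^\kappa]<\infty$ and put $\tau(x)=x^\kappa$. In both cases $\tau$ is regularly varying with index $\kappa>1$.

For $\xi=\lambda A-1$ and for $\xi=\mu S-1$ we have $E\min(\xi^2/x^2,|\xi|/x)\le C/\tau(x)$. Under (H2) this follows from Theorem A.1 and Jensen's inequality, since $\min(u^2,|u|)$ is comparable to a convex function. Split $\xi$ at level $x$, center both parts, and use Doob's inequality and Wald's identities. For independent copies $\xi_i$, a stopping time $\nu$ and $x\ge1$, this gives
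$$P\Big(\max_{n\le\nu}\Big|\sum_{i\le n}\xi_i\Big|>x\Big)\le C\,E[\nu]\,E\min\Big(\frac{\xi^2}{x^2},\frac{|\xi|}x\Big)\le \frac{C\,E[\nu]}{\tau(x)}. \tag{2.3}$$

Let $B^x(t)$ be the number of periods in progress at $t$ whose age exceeds $x$, and put
$$M^x(t)=\mathcal A(t)-\lambda t+\sum_{i\le\mathcal D(t)}\big(\mu\min(S_i,x)-1\big).$$
Suppose that $Q>0$ on $(s,t)$. Then no server is idle and no vacation starts there, so
$$c(t-s)\le\int_s^tB^x(u)\,du+cx+\sum_{\mathcal D(s)<i\le\mathcal D(t)}\min(S_i,x).$$
Since $Q(t)-Q(s)+\Lambda(s,t]=\mathcal A(s,t]-\mathcal D(s,t]$, we obtain
$$Q(t)-Q(s)+\Lambda(s,t]\le M^x(t)-M^x(s)+\mu\int_s^t\big(B^x(u)-(c-\rho)\big)du+c\mu x. \tag{2.4}$$

For a bound in the other direction, drop the condition on $Q$. Suppose that $j$ servers stay in the same periods throughout $[s,t]$, and that no service longer than $x$ starts in $(s,t]$. The services started there have total length at most $(c-j)(t-s)+cx$, so
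$$\Lambda(s,t]\ge M^x(t)-M^x(s)+\big(\lambda-(c-j)\mu\big)(t-s)-c\mu x-N. \tag{2.5}$$

Fluctuations will be measured by the upward truncated variation (see [15]),
$$U_u(f;I)=\sup\sum_i\big(f(t_i)-f(s_i)-u\big)^+,$$
where the supremum is over $s_1<t_1\le s_2<t_2\le\cdots$ in $I$. Set $a=2+c\mu$. The next lemma controls fluctuations and long periods jointly. Its proof adapts the stopping time argument of Hoffmann-Jørgensen [9].

**Lemma 2.2.** *Let $I,I'$ be windows with $|I|\ge1$, let $z\ge1$, and put $U=U_x(M^x;I)$ and $\varphi=(|I'|+z)\overline F(z)$. Let $\Omega_j$ be the event that at least $j$ periods longer than $z$ meet $I'$. For fixed $n,j\ge0$ and all large $x$,*
$$P\big(U>(n+j)ax,\ \Omega_j\big)\le C\Big(\frac{|I|}{\tau(x)}\Big)^n\varphi^j,\qquad E[U^2;\Omega_j]\le Cx^2\Big(1+\frac{|I|}{\tau(x)}\Big)^2\varphi^j .$$
*For $j=0$ the bounds also hold conditionally on the past at the left end of $I$.*

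*Proof.* Let $t_0$ be the left end of $I$. Let $t_i$ be the first $t>t_{i-1}$ in $I$ with $M^x(t)-\inf_{[t_{i-1},t]}M^x>x$, and call $(t_{i-1},t_i]$ a step. Upward jumps of $M^x$ are at most $1+c\mu x$, so every increment within a step is at most $ax$. Thus $U\le ax\,\nu$, where $\nu$ is the number of completed steps.

After a stopping epoch, an increment of $M^x$ in $I$ is at most 1 plus the oscillations of the two walks in (2.3), built from the variables subsequently drawn in $I$. The conditional probability of a further increment exceeding $x$ is therefore at most $q=C|I|/\tau(x)$. By Lemma 2.1, the conditional probability of drawing a further period that is longer than $z$ and meets $I'$ is at most $C\varphi$.

On $\{\nu\ge n+j\}\cap\Omega_j$, choose $j$ such periods. At least $n$ steps contain none of their starting times. Hence $n$ increments exceeding $x$ and $j$ draws occur one after another, in one of $\binom{n+j}j$ orders. For each order, stop successively at the earliest completion of the next required event. This gives
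$$P(\nu\ge n+j,\ \Omega_j)\le\binom{n+j}{j}q^n(C\varphi)^j .$$
The first bound follows, and so does the second when $q\le1/2$. In general, cut $I$ into $O(1+|I|/\tau(x))$ windows $I_k$ with $q\le 1/2$. Then use $U\le\sum_k(U_x(M^x;I_k)+x)$ and Minkowski's inequality. □

The *$j$-reduced system* is the queue in which $j$ servers are held by periods that never end. The preceding estimates apply to its other $c-j$ servers. The *size* of a state is the largest of $Q$, the full length of the current interarrival time, and the full lengths of the periods in progress at these other servers. Let $\nu^S(u)$ and $\nu^V(u)$ count the services and vacations started in its first $u$ time units.

**Lemma 2.3.** *Let $j<c-\rho$. As $u,N\to\infty$, uniformly over initial states of bounded size,*
$$\frac{E[\nu^S(u)]}u\to\lambda,\qquad \frac{E[\nu^V(u)]}u\to\frac{c-j-\rho}{E[V]} .$$
*Moreover, the mean number of these starts at which the size exceeds $K$, divided by $u$, tends to zero under $\lim_{K\to\infty}\limsup_{u,N\to\infty}$.*

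*Proof.* Take $x$ large, exceeding the initial size by at least 1, and put $L=2ax/(\mu(c-j-\rho))$. Apply (2.4), with $c-j$ servers, to each busy period in $[0,u]$ that is longer than $L$. Their total length is at most $C\big(U_x(M^x;[0,u])+\int_0^uB^x\big)$. By Lemmas 2.1 and 2.2, its mean is at most
$$C\big(x+ux/\tau(x)+uH(x)\big).$$

Call an interval $[k,k+1)$ bad if the size exceeds $K$ at some epoch in it. For large $K$, a bad interval has one of three properties:

- it meets the closure of a busy period longer than $L$;
- it meets a period or an interarrival time longer than $K$;
- more than $K/2$ customers arrive in $[k-L,k+1]$.

The last two have probabilities tending to zero as $K\to\infty$, uniformly in $k$, by Lemma 2.1, (2.2) and Markov's inequality. Let $u$, then $K$, then $x$ tend to infinity. The mean fraction of bad intervals tends to zero, uniformly in $N$. The numbers of arrivals and starts in a unit interval have bounded second moments. By the Cauchy–Schwarz inequality, those in bad intervals have a mean total that is a vanishing fraction of $u$. This proves the last assertion.

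For $N>K+c$, the sum $\Lambda(u)+Q(u)$ is at most $K+1$ plus the number of arrivals in bad intervals. Its mean is thus $o(u)$, and $E[\nu^S(u)]=\lambda u+o(u)$. The periods in progress at $u$ have mean total length $o(u)$, so Wald's identity gives
$$E[S]E[\nu^S(u)]+E[V]E[\nu^V(u)]=(c-j)u+o(u).\qquad\Box$$

For each $N$, fix an ultrafilter along which $t\to\infty$ and $E[\Lambda(t)]/(\lambda t)\to P_{\rm loss}(N)$. The *rate* $\langle\sum\cdots\rangle$ of a sum over objects occurring in time is the limit, along this ultrafilter, of $t^{-1}$ times the mean of the sum up to time $t$. Rates are finitely additive, and the rate of losses is $\lambda P_{\rm loss}(N)$.

A *$j$-chain* is a set of $j$ periods with a nonempty intersection $[\sigma,\sigma+v)$, called its *overlap*. During the overlap, the other servers form a $j$-reduced system. The *size* of the chain is the initial size of that system. The *parent* of a chain is obtained by deleting the member drawn last.

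At most $2^c$ chains are in progress at once. For fixed $N$, the chains with a member in progress at $t$ therefore have total overlap of mean $o(t)$. So in counting chains with $v>y$, or summing their overlaps, we may date a chain by any of its members.

Let $R_j(y)$ be the rate of $j$-chains with $v>y$. A $(j+1)$-chain has overlap longer than $y$ exactly when its last member is longer than $y$ and starts more than $y$ before the end of the parent's overlap. Hence
$$R_{j+1}(y)=\overline S(y)\Big\langle\sum\nu^S(v-y)\Big\rangle+\overline V(y)\Big\langle\sum\nu^V(v-y)\Big\rangle, \tag{2.6}$$
with sums over the $j$-chains having $v>y$. The identity remains true under restrictions that are decided before the last length is drawn, such as restrictions on size. Also, Lemma 2.1(ii) with $T=0$ gives, for $j$-chains and $y,z\ge1$,
$$\Big\langle\sum_{v>y}v\Big\rangle\le CH(y)^j,\qquad \Big\langle\sum_{v>y,\ \text{some member longer than }z}v\Big\rangle\le CH(z)H(y)^{j-1}. \tag{2.7}$$

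**Lemma 2.4.** *Let $1\le j\le d$. As $y,N\to\infty$ in any manner,*
$$R_j(y)\sim jh\,\Pi_j(y)/y .$$
*The share of this rate due to chains of size above $K$ tends to zero under $\lim_{K\to\infty}\limsup_{y,N\to\infty}$.*

*Proof.* For $i<d$, Karamata's theorem gives
$$\lambda\overline S(y)+(c-i-\rho)\overline V(y)/E[V]\sim h\,w_i(y)/y .$$
The case $j=1$ therefore follows from Lemma 2.3 for the original system.

Suppose that the assertions hold for some $j<d$. Apply them at fixed multiples of $y$, and use (2.7) for the large values of $v$. This gives $\langle\sum(v-y)^+\rangle\sim\Pi_j(y)$. It also shows that the parents of size above $K_0$ contribute to $\langle\sum_{v>y}v\rangle$ a multiple of $H(y)^j$ that vanishes as $K_0\to\infty$. By Lemma 2.1(i), these parents are negligible in (2.6). Applying Lemma 2.3 to the others, we get
$$R_{j+1}(y)\sim h\,w_j(y)\Pi_j(y)/y=(j+1)h\,\Pi_{j+1}(y)/y .$$
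The last assertion of Lemma 2.3, used in (2.6) in the same way, gives the statement on sizes. □

For the rest of this section fix a small $\varepsilon>0$, on which constants may depend. Write
$$x=\varepsilon N,\qquad \tau=\tau(N),\qquad \Phi=NH(\tau)^d/\tau,$$
and, for $u\ge\varepsilon$,
$$\mathcal U_K(u)=\Big\langle\sum_{d\text{-chains},\ v>\tau/K}U_{uN}\big(M^x;[\sigma,\sigma+v)\big)\Big\rangle .$$
By Lemma 2.2, each summand has conditional mean at most $CN(1+v/\tau)$. Thus (2.7) gives
$$\mathcal U_K(u)\le C_K\Phi. \tag{2.8}$$
For a busy period, let $X$ be the supremum of $M^x(t)-M^x(s)$ over $s\le t$ in it. The next lemma says that large values of $X$ matter only during very long $d$-chains.

**Lemma 2.5.** *There is a constant $a_1$, depending only on the model, such that for all small $\varepsilon$,*
$$\Big\langle\sum_{\text{busy periods}}\big(X-(1-a\varepsilon)N\big)^+\Big\rangle\le\mathcal U_K(1-a_1\varepsilon)+o_K(\Phi).$$

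*Proof.* Fix a large integer $n$, depending only on the model. Put $\delta'=\mu(c-\rho-d+1)>0$, $K_1=4/\delta'$ and $\zeta=\delta'/(4a(n+1))$. Take $\varepsilon$ so small that $(1-a\varepsilon)N-x>(n+d)ax$. The busy periods inside a window $I$ then contribute at most
$$U\,1\{U>(n+d)ax\},\qquad U=U_x(M^x;I).$$

*Step 1: a long busy period needs $d$ long periods.* Let $T\ge K_1N$. Call a window of length $O(T)$ *$T$-exceptional* if it contains an interval of length $T$ throughout which $Q>0$ and fewer than $d$ periods longer than $\zeta T$ are in progress. By (2.4), $M^{\zeta T}$ increases over such an interval by at least
$$\delta'T-N-c\mu\zeta T\ge\delta'T/2=2a(n+1)\zeta T .$$
By Lemma 2.2, this has probability $O((T/\tau(T))^n)$. Since $E[U^2]=O(T^2)$, exceptional windows contribute $O((T/\tau(T))^{n/2})$ per unit time. The sum of these bounds over $T=2^iK_1N$, $i\ge0$, is $o(\Phi)$ if $n$ is large enough.

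*Step 2: lengths far from $\tau$.* By Lemma 2.2 and the Cauchy–Schwarz inequality, busy periods of length at most $K_1N$ contribute $O((N/\tau)^{n/2})=o(\Phi)$.

Now let $T=2^iK_1N$. Busy periods with length in $(T,2T]$ that start in a given window of length $T$ lie in a window of length $3T$. Unless that window is $T$-exceptional, at least $d$ periods longer than $\zeta T$ meet it. Lemmas 2.1 and 2.2 and the Cauchy–Schwarz inequality bound the resulting contribution per unit time by
$$C\,\frac N\tau\,H(T)^d\min\{1,(T/\tau)^{n/2-1}\}.$$
These bounds may be summed over $i$ before passing to rates. Indeed, if the last busy period is cut at the horizon $t$, only $T\le t$ occurs, and $2t/T$ windows suffice. For $n/2-1>dh$, Potter's bounds now show that all lengths outside $(2\tau/K,K\tau]$ together contribute $o_K(\Phi)$.

*Step 3: lengths in $(2\tau/K,K\tau]$.* Assign these busy periods to windows $I$ of length $2K\tau$ spaced $K\tau$ apart. Let $0<\omega<1/(2K)$, $T=\omega\tau$ and $a'=(n+d)a+1$. We discard the following three events.

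- $I$ is $T$-exceptional. This contributes $o(\Phi)$, as in Step 1.
- More than $d$ periods longer than $\zeta T$ meet $I$. By Lemmas 2.1 and 2.2, this contributes $O(\Phi H(\tau))=o(\Phi)$.
- At least $d$ such periods meet $I$, and $M^x$ increases by more than $a'x$ over a subinterval of length at most $T$.

For the third event, cover $I$ by $O(K/\omega)$ windows of length $2T$. Apply Lemma 2.2 to each, with $I'=I$ and $\varphi\le C_K\omega^{-h-1}H(\tau)$ for large $N$. The event has probability at most $C_K\omega^{n-1}\varphi^d$. By the Cauchy–Schwarz inequality, it contributes at most $C_K\omega^{(n-1)/2-d(h+1)}\Phi$. For large $n$ this is an arbitrarily small multiple of $\Phi$ when $\omega$ is small.

Outside these events, if $I$ contains one of our busy periods, then exactly $d$ periods longer than $\zeta T$ meet $I$. Their intersection covers the busy period except for at most two end pieces, each of length at most $T$. So they form a $d$-chain with $v>\tau/K$. Moreover, $X$ exceeds the largest increment over the part of the busy period inside the overlap by at most $(2a'+a)x$. Different busy periods are disjoint, so the lemma follows with $a_1=2a+2a'$. □

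We can now connect the loss probability with the chains. The following property will be verified in Section 3.

**(R)** There is a regularly varying function $r$ of index below $-1$ such that, with $\Psi=Nr(N)$, two statements hold for each fixed $\varepsilon>0$. First, $R_m(\varepsilon N)\sim r(\varepsilon N)$. Second, the $m$-chains with $v>\varepsilon N$ that have size above $\varepsilon N$ or a member longer than $KN$ satisfy $\langle\sum v\rangle=o_K(\Psi)$.

Put
$$\Theta(u)=\delta\int_{uN/\delta}^\infty r(y)\,dy .$$
Then $\Theta(1)\asymp\Psi$, and $\Theta(u)/\Theta(1)$ tends to a power of $u$.

**Lemma 2.6.** *Assume (R), and enlarge $a_1$ so that $a_1\ge\lambda+a+1$.*

*(i) For all small $\varepsilon$ and $u=1-a_1\varepsilon$,*
$$\lambda P_{\rm loss}(N)\le\Theta(u)+\mathcal U_K(u)+o_K(\Psi+\Phi).$$

*(ii) The losses that occur while no period longer than $KN$ is in progress have rate at least $\Theta(1)-o_K(\Psi)$.*

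*Proof.* Let $K'=K+2/(c\mu-\lambda)$. Call an $m$-chain with $v>x$ *clean* if:

- its size is at most $x$ and its members have lengths at most $KN$;
- on $[\sigma,\sigma+K'N]$ no further period longer than $x$ starts, and the oscillation of $M^x$ is at most $(\lambda+1)x$.

Given the first condition, the second has probability tending to one, by Lemma 2.1 and the law of large numbers. The term $\lambda x$ allows for the interarrival time in progress at $\sigma$. By (R), the non-clean chains with $v>x$ have $\langle\sum v\rangle=o_K(\Psi)$, and for fixed $u>\delta\varepsilon$,
$$\Big\langle\sum_{\rm clean}(\delta v-uN)^+\Big\rangle=\Theta(u)+o_K(\Psi). \tag{2.9}$$

Overlaps of different clean chains are disjoint, and no period longer than $KN$ meets them. By (2.5), each contains at least $(\delta v-(1+a_1\varepsilon)N)^+$ losses. Since $\varepsilon$ is arbitrary, (2.9) proves (ii).

For (i), consider a clean chain. On $[\sigma,\sigma+K'N]$ the drift $\mu(B^x-(c-\rho))$ in (2.4) is at most $\delta$ during the overlap and nonpositive afterwards. From time $\sigma+KN$ it equals $\lambda-c\mu$. For small $\varepsilon$, (2.4) therefore forces $Q(\sigma')=0$ for some $\sigma'\in[\sigma+KN,\sigma+K'N]$.

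Apply (2.4) to each part of a busy period inside $[\sigma,\sigma']$, up to its last loss. It begins with $Q\le x$ and ends with $Q\ge N-2c$. Its losses are therefore at most $(\delta v'-uN)^+$, where $v'$ is the length of its intersection with the overlap. Summing gives $\Lambda(\sigma,\sigma']\le(\delta v-uN)^+$.

Remove all these intervals $(\sigma,\sigma']$ from the time axis. Each ends at a zero of $Q$, so what remains of a busy period is an initial segment of it. At a time in this segment when the drift is positive, we have $B^x\ge m$, so a non-clean $m$-chain with $v>x$ is in progress. The drift never exceeds $\lambda$. By (2.4), the losses in the segment are at most
$$\big(X-(1-a\varepsilon)N\big)^++\lambda\cdot(\text{time in the segment covered by overlaps of such chains}).$$
Now sum, and use (2.9) and Lemma 2.5. □

## 3 Asymptotic behavior for the GI/G/c/N-(V,E)-queue

### 3.1 The case when $\rho$ is not an integer

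**Theorem 3.1.** *Assume (H1), and let $\rho<c$ be a non-integer. With $m=\lceil c-\rho\rceil$ and $\delta=\lambda-(c-m)\mu$,*
$$P_{\rm loss}(N)\sim\frac{\delta}{\lambda\,m!}\prod_{j=0}^{m-1}\Big[\rho\,\overline S_e(N/\delta)+(c-j-\rho)\,\overline V_e(N/\delta)\Big].$$

*Proof.* Here $m=d$. Lemma 2.4 and (2.7) give (R) with $r(y)=mh\,\Pi_m(y)/y$. Thus $\Theta(1)\sim\delta\,\Pi_m(N/\delta)$ and $\Psi\asymp H(N)^m$. Since $\tau(N)/N\to\infty$, we have $\Phi=o(\Psi)$. Use Lemma 2.6 and (2.8), letting $N\to\infty$, then $K\to\infty$, then $\varepsilon\to0$. □

**Remark 3.1.** For $c=1$ the formula reads $\rho\overline S_e(N/\lambda)+(1-\rho)\overline V_e(N/\lambda)$, in agreement with the three parts of Theorem 3.2 in [14]. In general, $c-j-\rho$ is the spare capacity left when $j$ servers are absent. At an integer load it vanishes for $j=m-1$, which is why a finer analysis is needed there.

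### 3.2 The case when $\rho$ is an integer

Now $d=c-\rho\ge1$. Put
$$\theta=dh,\qquad W_n=\sum_{i\le n}(\rho A_i-S_i),\qquad J(y)=E\max_{0\le n\le\lambda y}W_n .$$
By Theorem A.1 and the uniform integrability supplied by (2.3), $J(y)/b(y)$ has a finite positive limit. In particular $J$ is regularly varying with index $1/\kappa$. When the variances are finite,
$$J(y)\sim\sqrt{2\lambda y\operatorname{Var}(\rho A-S)/\pi}.$$
Define
$$G=\frac{\Gamma(1+1/\kappa)\,\Gamma(\theta+1-1/\kappa)}{\Gamma(\theta)},\qquad \mathcal E_\kappa(q)=\sum_{n=0}^\infty\frac{q^n}{\Gamma(\kappa n+\kappa)} .$$
We say that the *arrivals dominate* if $\kappa<2$ and $\overline S=o(\overline A)$. In that case $\overline A$ is regularly varying with index $-\kappa$ (see the Appendix), and we normalize $\tau$ by
$$\tau(N)=\frac1{\lambda\,|\Gamma(1-\kappa)|\,\overline A(N/\lambda)} .$$

**Theorem 3.2.** *Assume (H1) and (H2), and let $\rho\in\{1,\dots,c-1\}$. With $y=N/\mu$,*
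$$P_{\rm loss}(N)\sim\gamma_1\,\overline S_e(y)\,\Pi_d(y)+\gamma_2\,\frac{J(y)}y\,\overline V_e(y)\,\Pi_d(y)+\gamma_3\,N\,\overline A(N/\lambda)\,\Pi_d(\tau(N)), \tag{3.1}$$
*where*
$$\gamma_1=\frac{\alpha-1}{\alpha-1+\theta},\qquad \gamma_2=\frac{(\beta-1)\,G}{\rho\,(\beta+\theta-1/\kappa)},\qquad \gamma_3=\frac{|\Gamma(1-\kappa)|}{\Gamma(\theta)}\int_0^\infty\frac{q^{\theta-1}}{\mathcal E_\kappa(q)}\,dq .$$
*The first term is omitted if $\alpha=\infty$, and the second if $\beta=\infty$. The third is present only if the arrivals dominate.*

In each term, $d$ long periods make the remaining servers critical. The buffer then overflows through one more long service, one more long vacation, or the fluctuations of the critical queue.

For the second term we must count the vacations of a critical queue. Write $b=b(N)$ and $\ell=N/(2c\mu)$. For a window $I$ of length $\ell$, let
$$\Delta(I)=\sup_{s\le t\text{ in }I}\big(\lambda(t-s)-\mathcal A(s,t]\big).$$

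**Lemma 3.1.** *(i) The variables $\Delta(I)/b$ are uniformly integrable over $N$ and $I$. From any state of the $d$-reduced system at an epoch in $I$, the number of vacations started in the rest of $I$ is at most $C(\Delta(I)+Y)$. Here $Y/b$ is bounded in $L^p$ for some $p>1$, conditionally on the past and on the whole arrival process.*

*(ii) Fix $K$ and start the $d$-reduced system from a state of size at most $K$. Its largest size on $[0,KN]$ is $o_P(N)$. The variables $\nu^S(KN)/N$ and $\nu^V(KN)/b$ are uniformly integrable. Uniformly in the state and in $u\le KN$,*
$$E[\nu^S(u)]=\lambda u+o(N),\qquad E[\nu^V(u)]=J(u)/E[V]+o(b).$$

*Proof.* (i) Let $A_I$ be the interarrival time covering the left end of $I$. Then $\Delta(I)$ is at most $1+\lambda\min(A_I,\ell)$ plus the oscillation of the walk $\sum(\lambda A_i-1)$ over the interarrival times drawn in $I$. By (2.3), this oscillation divided by $b$ is bounded in $L^p$ for $1<p<\kappa$. By (2.2), $E\min(A_I,\ell)\le C\ell^{2-p}$. This is $o(b)$ for $p$ close to $\kappa$, because $2-\kappa<1/\kappa$. Uniform integrability follows, also when the first arrival has a bounded delay.

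Let $\Delta'=\max_{n\le N}|\sum_{i\le n}(\mu S_i-1)|$, formed from the next $N$ service times. Each of them satisfies $\mu S_i\le1+2\Delta'$. Let $s$ and $t$ be the first and last vacation starts in the rest of $I$, and let $\mathcal V$ be the total vacation time of the $\rho$ servers in $(s,t]$. There are two cases.

Suppose that at least $N-c$ services start in the rest of $I$. The first $N-c$ have total length at most $c\ell+c\max_{i\le N} S_i$, so
$$N-c-\Delta'\le N/2+c(1+2\Delta').$$
Hence $\mathcal V\le c\ell\le C\Delta'$ for large $N$.

Otherwise no customer is lost in $(s,t]$, since emptying the line after a loss takes at least $N-c$ starts. As $Q(s)=Q(t)=0$, we have $\mathcal D(s,t]=\mathcal A(s,t]$. All but at most $\rho$ of these services end by $t$, and $\rho\mu=\lambda$. Therefore
$$\mu\mathcal V\le\Delta(I)+2\Delta'+\rho(1+2\Delta').$$

In both cases, the vacations started in $[s,t]$ satisfy $\sum\min(V_i,1)\le\mathcal V+\rho$. Now (2.1) gives the claim with $Y=1+\Delta'+\Xi$, and (2.3) gives the $L^p$ bound.

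(ii) Uniform integrability follows from (i) and Lemma 2.1. All periods and interarrival times drawn by time $KN$ have length $o_P(N)$. Apply (2.4) with $\rho$ servers and with $x$ an arbitrarily small multiple of $N$. The law of large numbers gives $\sup Q=o_P(N)$. With probability tending to one there is thus no loss, and $\nu^S(u)=\lambda u+o_P(N)$.

It remains to count vacations. Number the new customers from 1. Let $S_n$ be the service time of customer $n$, and $A_n$ the time from that customer's arrival to the next. The initial work is $O_P(1)$. Let $\mathcal V(t)$ be the total vacation time up to $t$, which equals $\rho t$ minus the work done. At the arrival of customer $n+1$ it is at least $W_n-O_P(1)$. Hence
$$\mathcal V(u)\ge\max_{0\le n\le(\mathcal A(u)-1)^+}W_n-O_P(1). \tag{3.2}$$

Conversely, let $s$ be the last vacation start before $u$; if there is none, $\mathcal V(u)=O(1)$. Put $n=\mathcal A(s)$, and let $\mathcal I$ be the set of new customers in service at $s$. All other new customers who arrived by $s$ have left, so
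$$\mathcal V(s)\le W_n+\sum_{i\in\mathcal I}S_i+O(1).$$
Queue lengths and service times are $o_P(N)$. There is thus a deterministic $n_0=o(N)$ such that $\mathcal I\subset(n-n_0,n]$ with probability tending to one.

Fix $\eta>0$. The mean number of $i\le2\lambda KN$ with $S_i>\eta b$ is bounded. For each $i$, the event
$$\rho A_i\le\eta b,\qquad S_l\le\eta b\ \text{ and }\ |W_l-W_i|\le\eta b\quad\text{for all }i<l\le i+n_0$$
is independent of $S_i$, and by (2.3) its probability tends to one. A union bound shows that, with probability tending to one, it holds for all $i\le 2\lambda KN$ with $S_i>\eta b$. Then $\mathcal I$ contains at most one such $i$, and for that index $W_n+S_i\le W_{i-1}+2\eta b$. Since $\eta$ is arbitrary,
$$\mathcal V(s)\le\max_{0\le l\le\mathcal A(u)}W_l+o_P(b). \tag{3.3}$$

We know that $\nu^V(u)=O_P(b)$. The longest of these vacations is therefore $o_P(b)$, and both $\mathcal V(s)$ and $\mathcal V(u)$ equal $E[V]\nu^V(u)+o_P(b)$. Also $\mathcal A(u)=\lambda u+o_P(N)$, so (3.2), (3.3) and (2.3) give
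$$E[V]\,\nu^V(u)=\max_{0\le n\le\lambda u}W_n+o_P(b).$$
Uniform integrability allows us to take means. The argument applies to any sequence of initial states and of times $u\le KN$, which gives the uniformity. □

**Lemma 3.2.** *Property (R) holds with*
$$r(y)=\Pi_d(y)\Big[\lambda\overline S(y)+G\,\frac{J(y)}y\,\frac{\overline V(y)}{E[V]}\Big].$$

*Proof.* Let $y=\varepsilon N$, so that $\Psi\asymp H(N)^d\big(N\overline S(y)+b\overline V(y)\big)$. Let $\mathcal F$ be a family of $d$-chains with $v>y$, membership being decided when the chain is formed. By Lemma 2.1, services start during their overlaps at a rate, counted with multiplicity, of at most $C\langle\sum_{\mathcal F}v\rangle$. We claim that for every $L\ge1$ the corresponding rate of vacations is at most
$$C\,\frac bN\Big(L\Big\langle\sum_{\mathcal F}v\Big\rangle+\eta(L)H(N)^d\Big),\qquad\text{where }\eta(L)\to0\text{ as }L\to\infty. \tag{3.4}$$

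To see this, cut the time axis into windows $I$ of length $\ell$. By Lemma 3.1(i), a chain and a window meeting its overlap contribute, in conditional mean, at most
$$C\big(Lb+\Delta(I)1\{\Delta(I)>Lb\}\big).$$
An overlap meets at most $Cv/N$ windows, which gives the first term of (3.4). Given the whole arrival process, Lemma 2.1(ii) bounds the mean number of overlaps meeting $I$ by $CH(N)^d$. The uniform integrability of $\Delta(I)/b$ then gives the second term.

First take for $\mathcal F$ all $d$-chains with $v>y$, and bound the overlap of an $m$-chain by the length of its last member. The $m$-chains with $v>y$ whose last member is longer than $KN$ then satisfy
$$\Big\langle\sum v\Big\rangle\le CH(N)^d\Big(E[S;S>KN]+\frac bN\,E[V;V>KN]\Big)=o_K(\Psi). \tag{3.5}$$

Next take for $\mathcal F$ the $d$-chains with $v>y$ that have size above $K$ or a member longer than $KN$. By Lemma 2.4 and (2.7), $\langle\sum_{\mathcal F}v\rangle=o_K(H(N)^d)$. By (2.6) and (3.4), these parents contribute $o_K(\Psi/N)$ to $R_m(y)$.

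Lemma 3.1(ii) applies to all remaining parents. Its size bound and uniform integrability show that they produce $m$-chains with $v>y$ and size above $\varepsilon N$ at rate $o(\Psi/N)$. Insert its formulas for the means into (2.6). The excluded parents can be restored because $J(v)\le Cbv/N$ for $v>y$. Letting $K\to\infty$, we obtain
$$R_m(y)=\lambda\overline S(y)\Big\langle\sum(v-y)\Big\rangle+\frac{\overline V(y)}{E[V]}\Big\langle\sum J(v-y)\Big\rangle+o(\Psi/N),$$
with sums over all $d$-chains having $v>y$. By Lemma 2.4 and (2.7), the first rate is asymptotic to $\Pi_d(y)$, and the second to
$$\frac{\theta\,\Pi_d(y)}y\,J(y)\int_1^\infty(s-1)^{1/\kappa}(\theta+1)s^{-\theta-2}\,ds=G\,\Pi_d(y)\frac{J(y)}y .$$
Thus $R_m(y)\sim r(y)$.

Finally, we have shown that the chains in the second part of (R) occur at rate $o_K(\Psi/N)$. For fixed $K'$, those with $v\le K'N$ therefore have $\langle\sum v\rangle=o_K(\Psi)$. The others are covered by (3.5) with $K'$ in place of $K$. Letting $K'\to\infty$ completes the proof. □

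*Proof of Theorem 3.2.* By Lemma 3.2 and Karamata's theorem, $\Theta(1)/\lambda$ is asymptotic to the sum of the first two terms in (3.1).

Suppose first that the arrivals do not dominate. If $\kappa=2$, then $\Phi$ has index $-1-2dh$, whereas the index of $\Psi$ is at least $-(d+1)h-1/2$. If $\kappa<2$, then $\overline S(N)\asymp1/\tau(N)$ (see the Appendix), so $\Psi\ge NH(N)^d/(C\tau)$. In both cases $\Phi=o(\Psi)$. Lemma 2.6 and (2.8) finish the proof as in Theorem 3.1.

Now suppose that the arrivals dominate. Let $Z$ be the stable process with $E[e^{sZ(t)}]=e^{ts^\kappa}$, $s\ge0$. Start the $d$-reduced system from a state of bounded size, let $x=\varepsilon N$, and fix $t>0$.

Since $\overline S=o(\overline A)$ and $1<\kappa<2$, the truncated moment in (2.3) for $\xi=\mu S-1$, at any level proportional to $N$, is $o(1/\tau)$. On $[0,t\tau]$, therefore, no service exceeds $x$ with probability tending to one, and the service part of $M^x$ is $o_P(N)$.

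The arrival part of $M^x$ decreases between arrivals and jumps by one at each arrival. Its variation $U_{uN}$ thus lies between the variations $U_{uN}$ and $U_{uN-1}$ of the walk $\sum(1-\lambda A_i)$ observed at the arrivals. By Theorem A.1, this walk converges to $Z$ when its index is scaled by $\lambda\tau$ and its values by $N$. The functional $U_u$ is continuous (see the Appendix), so for $u\ge\varepsilon$,
$$N^{-1}U_{uN}(M^x;[0,t\tau))\Rightarrow U_u(Z;[0,t]). \tag{3.6}$$
The means converge by Lemma 2.2. By self-similarity, the limiting mean is $u\,g(tu^{-\kappa})$, where $g(t)=E[U_1(Z;[0,t])]$.

By Lemma 2.4, $d$-chains with $v>t\tau$ have rate asymptotic to $\theta t^{-\theta-1}\Pi_d(\tau)/\tau$, and their sizes are tight. Chains with large $v/\tau$ are negligible by Lemma 2.2 and (2.7). As the means in (3.6) are monotone in $t$, approximation by step functions gives
$$\lim_{K\to\infty}\lim_{N\to\infty}\frac{\mathcal U_K(u)}{N\Pi_d(\tau)/\tau}=u^{1-\kappa(\theta+1)}\,\gamma,\qquad \gamma=\theta(\theta+1)\int_0^\infty g(t)\,t^{-\theta-2}\,dt. \tag{3.7}$$
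By Fubini's theorem and (A.1),
$$\gamma=\theta\int_0^\infty t^{-\theta-1}dg(t)=\frac1{\Gamma(\theta)}\int_0^\infty q^\theta\int_0^\infty e^{-qt}dg(t)\,dq=\frac1{\Gamma(\theta)}\int_0^\infty\frac{q^{\theta-1}}{\mathcal E_\kappa(q)}\,dq<\infty .$$
Hence $\gamma N\Pi_d(\tau)/(\lambda\tau)$ is the third term of (3.1). Lemma 2.6(i), with $\varepsilon\to0$, gives the upper bound.

For the lower bound, consider the $d$-chains with $\tau/K<v\le K\tau$ and size at most $K'$. With conditional probability tending to one, (2.5) applies throughout the overlap with $j=d$, where its drift term is zero. The overlap then contains at least
$$\min\big\{K'N,\ U_{(1+c\mu\varepsilon)N}(M^x;[\sigma,\sigma+v))\big\}$$
losses.

If two such overlaps meet, then $d+1$ periods longer than $\tau/K$ are in progress together. By Lemma 2.1(ii), the chains involved in such meetings have rate $O(H(\tau)^{d+1}/\tau)$. Deleting them costs $o(\Phi)$, and the remaining overlaps are disjoint. Use (3.6), and let $N\to\infty$, $K'\to\infty$, $K\to\infty$ and $\varepsilon\to0$ in this order. As in (3.7), the rate of the losses so counted, divided by $N\Pi_d(\tau)/\tau$, tends to $\gamma$.

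These losses occur during periods longer than $\tau/K$, and $\tau/N\to\infty$. They are therefore distinct from those in Lemma 2.6(ii). Adding the two rates gives the lower bound. □

**Remark 3.2.** (a) The three terms of (3.1) decay with exponents
$$\theta+\alpha-1,\qquad \theta+\beta-1/\kappa,\qquad \kappa\theta+\kappa-1 .$$
Each can be the dominant one, as Example 3.1 and Theorem 4.1 show.

(b) Suppose that $\alpha=\infty$ and that $\rho A-S$ has finite positive variance. The decay exponent at the integer load $\rho=c-d$ is then $(d+1)h+1/2$. At loads in $(\rho-1,\rho)$ it is $(d+1)h$, and at loads in $(\rho,\rho+1)$ it is $dh$. For large buffers, the integer load thus gives fewer losses than any fixed load in either interval. The critical servers have enough capacity to avoid overload, yet they seldom get the chance to start a vacation.

(c) As $\theta\downarrow0$, $\gamma_3$ tends to $|\Gamma(1-\kappa)|\Gamma(\kappa)$. This agrees with the constant for the critical GI/M/1/N queue in Theorem 4.2(ii) of [14].

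**Example 3.1.** Take $c=2$, Poisson arrivals of rate $\rho$, exponential services of mean 1, and $\overline V(x)=(1+x)^{-2}$. Then $\overline V_e(y)\sim1/y$. At $\rho=1$ we have $\theta=1$, $\kappa=2$, $G=\pi/4$ and $J(y)\sim2\sqrt{y/\pi}$. Theorems 3.1 and 3.2 give
$$P_{\rm loss}(N)\sim\begin{cases}\tfrac12\rho^2(1-\rho)(2-\rho)\,N^{-2},&0<\rho<1,\\[3pt] \tfrac15\sqrt\pi\;N^{-5/2},&\rho=1,\\[3pt] \rho^{-1}(\rho-1)^2(2-\rho)\,N^{-1},&1<\rho<2.\end{cases}$$

Now consider the infinite-buffer queue at $\rho=1$. Vacations start at rate at least 1, so those longer than $2N^2$ start at rate at least $1/(CN^{4})$. At time $t\in[N^2,2N^2]$ into such a vacation, the number in the system stochastically dominates the difference of two independent Poisson variables of mean $t$. It is at least $N$ with probability bounded away from zero. The long-run fraction of time with at least $N$ customers is therefore at least $1/(CN^2)$. So the ratio of $P_{\rm loss}(N)$ to the infinite-buffer tail is $O(N^{-1/2})$. For one server with Poisson input and $\rho<1$, this ratio tends to $1-\rho$ [14, Lemma 2.1].

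## 4 Decay for standard GI/G/c/N and M/G/c/N queues

Without vacations, $\Pi_j=(\rho\overline S_e)^j/j!$, and the two theorems can be combined.

**Theorem 4.1.** *Consider the GI/G/c/N queue with $\rho<c$, where $\overline S$ is regularly varying with finite index $-\alpha<-1$ and $E[A^p]<\infty$ for some $p>1$. Let $m=\lfloor c-\rho\rfloor+1$ and $\delta=\lambda-(c-m)\mu$. If $\rho$ is an integer, assume (H2) and put*
$$\kappa_*=1+\frac{\alpha-1}{1+(c-\rho)(\alpha-1)} .$$

*(i) If $\rho$ is not an integer, or if it is an integer and $\kappa>\kappa_*$, then*
$$P_{\rm loss}(N)\sim\frac\delta\lambda\cdot\frac{\big(\rho\,\overline S_e(N/\delta)\big)^m}{m!}. \tag{4.1}$$
*In particular, (4.1) holds at every load $\rho<c$ when $E[A^2]<\infty$, and hence for the M/G/c/N queue.*

*(ii) If $\rho$ is an integer and $\kappa<\kappa_*$, then*
$$P_{\rm loss}(N)\sim\gamma_3\,N\,\overline A(N/\lambda)\,\frac{\big(\rho\,\overline S_e(\tau(N))\big)^{c-\rho}}{(c-\rho)!}. \tag{4.2}$$
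*If $\kappa=\kappa_*$, the right sides of (4.1) and (4.2) are added.*

*Proof.* The non-integer case is Theorem 3.1. At an integer load, $\gamma_1=1/m$ and $\delta/\lambda=1/\rho$, so the first term of (3.1) is the right side of (4.1). Its exponent $m(\alpha-1)$ is smaller than $\kappa\theta+\kappa-1$ exactly when $\kappa>\kappa_*$. Since $\kappa_*<\min(\alpha,2)$, the arrivals dominate whenever $\kappa\le\kappa_*$. Finally, if $E[A^2]<\infty$, then (H2) holds with $\kappa=\min(\alpha,2)>\kappa_*$. □

**Remark 4.1.** Formula (4.1) is the multi-server counterpart of the fluid formula in [11], and of the single-server subexponential loss rates in [10, 14]. It involves the arrival process only through $\lambda$. Part (ii) shows that this insensitivity fails at integer loads when the interarrival tail is heavy enough.

## 5 Conclusions

Under (H1), together with (H2) at integer loads, we have determined the exact decay of the loss probability of the GI/G/c/N-(V,E)-queue for every $c$ and every $\rho<c$. The method counts overlaps of long periods by induction on the number of absent servers, and controls the remaining losses by a truncated variation. It uses neither transforms of the queue length nor a comparison with the infinite-buffer queue, which by Example 3.1 can give the wrong order.

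We have not treated loads $\rho\ge c$, or the case in which both the service and vacation tails are lighter than every power. It would also be of interest to describe the transition between Theorems 3.1 and 3.2 when $\rho$ approaches an integer as $N$ grows.

## A Appendix

The following facts on domains of attraction are classical; see [6, Chapter XVII] and [18, Chapter 4].

**Theorem A.1.** *Let $\xi$ be centered, nondegenerate and in the domain of attraction of a stable law of index $\kappa\in(1,2]$.*

*(i) There is a regularly varying function $b$ of index $1/\kappa$ such that $b(n)^{-1}\sum_{i\le nt}\xi_i$ converges in the $J_1$ topology to a centered nondegenerate stable Lévy process $Z$. Moreover, $nE\min(\xi^2/b(n)^2,|\xi|/b(n))$ is bounded.*

*(ii) If $\kappa<2$, then $P(|\xi|>x)$ is regularly varying with index $-\kappa$, the product $nP(|\xi|>b(n))$ has a finite positive limit, and $P(\xi<-x)/P(|\xi|>x)$ converges.*

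*Conversely, let $\xi$ be centered and bounded above, with a regularly varying left tail of index $-\kappa\in(-2,-1)$. If $n|\Gamma(1-\kappa)|P(\xi<-b(n))\to1$, then (i) holds with $E[e^{sZ(t)}]=e^{ts^\kappa}$ for $s\ge0$.*

For $\xi=\rho A-S$ and $\eta>0$, independence gives
$$\overline S((1+\eta)x)\,P(\rho A\le\eta x)\le P(\xi<-x)\le\overline S(x),$$
and similar bounds relate $P(\xi>x)$ to $\overline A(x/\rho)$. So for $\kappa<2$ there are two possibilities. If the last limit in (ii) is positive, then $\overline S\asymp1/\tau$. If it is zero, then $\overline S=o(\overline A)$ and $\overline A$ is regularly varying with index $-\kappa$.

The next result is a special case of Theorem 1 of Avram, Palmowski and Pistorius [2].

**Theorem A.2.** *Let $Z$ be the spectrally negative stable process with $E[e^{sZ(t)}]=e^{ts^\kappa}$. Start it at 0, reflect it at both ends of $[0,1]$, and let $L$ be the regulator at 1. Then, for $q>0$,*
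$$E\int_0^\infty e^{-qt}\,dL(t)=\frac1{q\,W^{(q)}(1)},$$
*where the scale function $W^{(q)}$ has Laplace transform $1/(s^\kappa-q)$.*

Termwise inversion gives $W^{(q)}(1)=\mathcal E_\kappa(q)$. Also $L(t)=U_1(Z;[0,t])$. Indeed, the increment of $L$ over any interval is at least that of $Z$ minus 1. Equality holds on the interval from the start of an excursion from 0 that reaches 1 to its last visit to 1 by time $t$. These intervals are disjoint and carry all the increase of $L$. Consequently
$$\int_0^\infty e^{-qt}\,dg(t)=\frac1{q\,\mathcal E_\kappa(q)}. \tag{A.1}$$

Finally, for $u>0$ the functional $U_u$ on a compact interval is $J_1$-continuous. It is invariant under time changes, and $\|f_1-f_2\|_\infty\le\eta$ implies $U_{u+2\eta}(f_1)\le U_u(f_2)$. For a càdlàg $f$, the function $u\mapsto U_u(f)$ is finite and convex on $(0,\infty)$, hence continuous.

## References

[1] V. M. Abramov, Asymptotic analysis of losses in the GI/M/m/n queueing system as n increases to infinity, arXiv:math/0505127.

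[2] F. Avram, Z. Palmowski and M. R. Pistorius, On the optimal dividend problem for a spectrally negative Lévy process, *Ann. Appl. Probab.* 17 (2007).

[3] A. Baiocchi, Asymptotic behaviour of the loss probability of the M/G/1/K and G/M/1/K queues, *Queueing Systems* 10 (1992).

[4] N. H. Bingham, C. M. Goldie and J. L. Teugels, *Regular Variation*, Cambridge University Press, 1987.

[5] J. Blanchet and K. Murthy, Tail asymptotics for delay in a half-loaded GI/GI/2 queue with heavy-tailed job sizes, arXiv:1502.04431.

[6] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., Wiley, 1971.

[7] S. Foss and D. Korshunov, Heavy tails in multi-server queue, *Queueing Systems* 52 (2006).

[8] S. Foss and D. Korshunov, On large delays in multi-server queues with heavy tails, *Math. Oper. Res.* 37 (2012).

[9] J. Hoffmann-Jørgensen, Sums of independent Banach space valued random variables, *Studia Math.* 52 (1974).

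[10] P. Jelenković, Subexponential loss rates in a GI/GI/1 queue with applications, *Queueing Systems* 33 (1999).

[11] P. Jelenković and P. Momčilović, Asymptotic loss probability in a finite buffer fluid queue with heterogeneous heavy-tailed on–off processes, *Ann. Appl. Probab.* 13 (2003).

[12] Y. Levy and U. Yechiali, An M/M/s queue with servers' vacations, *INFOR* 14 (1976).

[13] N. Likhanov and R. Mazumdar, Cell loss asymptotics in buffers fed by heterogeneous long-tailed sources, *Proc. IEEE INFOCOM* (2000).

[14] Y. Liu and Y. Q. Zhao, Asymptotic behavior of the loss probability for an M/G/1/N queue with vacations, *Appl. Math. Model.* 37 (2013).

[15] R. M. Łochowski and P. Miłoś, On truncated variation, upward truncated variation and downward truncated variation for diffusions, *Stochastic Process. Appl.* 123 (2013).

[16] H. Masuyama, Y. Katsumata and T. Kimura, A subgeometric convergence formula for finite-level M/G/1-type Markov chains, arXiv:1809.03179.

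[17] W. Whitt, The impact of a heavy-tailed service-time distribution upon the M/GI/s waiting-time distribution, *Queueing Systems* 36 (2000).

[18] W. Whitt, *Stochastic-Process Limits*, Springer, 2002.

[19] B. Zwart, S. Borst and M. Mandjes, Exact asymptotics for fluid queues fed by multiple heavy-tailed on–off flows, *Ann. Appl. Probab.* 14 (2004).
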